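\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}

\title{Reformulating bilevel programs with quasiconvex lower level\\ based on higher-order Mond-Weir duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
Li, Lin and Zhu proved that a bilevel program is equivalent to a single-level problem, called MDP, built from the Mond-Weir dual of its lower level. Their theorem needs a pseudoconvex lower-level objective, quasiconvex constraints, and the Guignard constraint qualification. We construct a dual that uses derivatives up to a given order $N$. It yields an explicit smooth reformulation, called HMDP, whose size is polynomial in $N$ and in the lower-level dimensions. For polynomial data of degree at most $N$, quasiconvexity alone makes HMDP globally equivalent to the bilevel program. Neither pseudoconvexity nor a constraint qualification is needed, and the objective has to be quasiconvex only on the feasible set. The same holds, with a suitable $N$, for real analytic data on a bounded region, while $N=1$ covers the classical hypotheses. We show that no reformulation evaluating derivatives at finitely many points can work with a lower order. Finally, for data that are quasiconvex on the whole space, a smaller variant gives local equivalence under the Slater condition in place of the Mangasarian-Fromovitz constraint qualification (MFCQ).

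\vspace{4pt}\noindent{\bf Keywords.}
Bilevel program, Mond-Weir duality, quasiconvexity, facial reduction, constraint qualification.

\vspace{4pt}\noindent{\bf 2020 Mathematics Subject Classification.} 90C26, 90C30, 90C46.

\section{Introduction}\label{intro}

The object of this paper is the bilevel program
\[
{\rm(BP)}\qquad \min\ F(x,y)\quad \mbox{s.t.}\quad (x,y)\in\Omega,\ \ y\in S(x),
\]
in which $x\in\R^n$, $y\in\R^m$, and $S(x)$ is the set of global minimizers of
\[
({\rm P}_x)\qquad \min_y\ f(x,y)\quad\mbox{s.t.}\quad g_i(x,y)\le0,\ \ i=1,\dots,p.
\]
An equality constraint is written as two inequalities. Let $Y(x)$ be the feasible set of ${\rm P}_x$ and $X$ the projection of $\Omega$ onto $\R^n$. We fix an integer $N\ge1$ and suppose that $f$ and $g$ are of class $C^{N+1}$ and that ${\rm P}_x$ is solvable for every $x\in X$.

The standard single-level models of BP use either the lower-level value function \cite{YZ}, which is not given explicitly, or the lower-level KKT conditions \cite{DD}, which lead to a program with complementarity constraints (MPCC). A third family uses lower-level duality. Lagrange duality is employed in \cite{OA} and Wolfe duality in \cite{LLZZ}, where the model is called WDP. From Mond-Weir duality, Li, Lin and Zhu \cite{LLZ} obtained
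\begin{align*}
{\rm(MDP)}\qquad\min\ \ &F(x,y)\\
\mbox{s.t.}\ \ &(x,y)\in\Omega,\ \ g(x,y)\le0,\ \ f(x,y)\le f(x,z),\\
&\nabla_zf(x,z)+\nabla_zg(x,z)u=0,\ \ u\ge0,\ \ u^Tg(x,z)\ge0,
\end{align*}
and a version eMDP that requires $u_ig_i(x,z)\ge0$ for each $i$. Their main result \cite[Theorem 3.1]{LLZ} says that BP and MDP are globally equivalent under two hypotheses on each $x\in X$. First, for all $u\ge0$, $f(x,\cdot)$ is pseudoconvex and $u^Tg(x,\cdot)$ is quasiconvex over the primal and dual feasible points. Second, the Guignard constraint qualification holds at some point of $S(x)$.

Subsequent work has kept to first-order lower-level conditions. Five tighter variants appear in \cite{LLZ9}. Local solutions and constraint qualifications of duality-based models are examined in \cite{Dempe,DM}. Wolfe duality is applied to pessimistic programs in \cite{SZ}, under convexity and the Guignard condition. For nonconvex lower levels, \cite{BYYZ} gives a first-order model that is exact on a directional neighborhood of a given point. The next example shows that MDP can fail on very simple quasiconvex problems if either hypothesis is dropped.

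\begin{ex}\label{ex1}
(i) Let the follower maximize a product utility under a budget:
\[
\min\ x+y_1+y_2\quad\mbox{s.t.}\quad 1\le x\le2,\ \ y\in\arg\min_y\{-y_1y_2:\ y\ge0,\ y_1+y_2\le x\}.
\]
The lower-level constraints are linear, and $-y_1y_2$ is quasiconvex on $Y(x)$. Since $S(x)=\{(x/2,x/2)\}$, the optimal value is $2$. But $x=1$, $y=z=0$, $u=0$ is feasible to MDP and eMDP and has value $1$.

(ii) The program
\[
\min\ x^2+y^2\quad\mbox{s.t.}\quad y\in\arg\min_y\{y:\ (x-y)^3\le0\}
\]
has the solution $(0,0)$. In MDP, the conditions $3u(x-z)^2=1$ and $u(x-z)^3\ge0$ force $z<x$, whereas the other constraints say $x\le y\le z$. So MDP has no feasible point.
\end{ex}

We replace the Mond-Weir dual by a dual of order $N$. Its feasible region $M_N(x)$ is described in Section \ref{dual} by finitely many explicit $C^1$ equations and inequalities in $z$ and auxiliary variables $\omega$. This gives
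\begin{align*}
{\rm(HMDP)}\qquad\min\ \ &F(x,y)\\
\mbox{s.t.}\ \ &(x,y)\in\Omega,\ \ g(x,y)\le0,\ \ f(x,y)\le f(x,z),\ \ (z,\omega)\in M_N(x).
\end{align*}
The main result, Theorem \ref{main}, is the global equivalence of BP and HMDP. For polynomial data, and for analytic data on a bounded region, its hypotheses reduce to quasiconvexity (Corollary \ref{cor}). Moreover, $f(x,\cdot)$ has to be quasiconvex only on $Y(x)$, and each $g_i(x,\cdot)$ only on the set defined by the preceding constraints. For polynomial data, quantifier elimination also describes $S(x)$ exactly, but its general size bounds are exponential in $m$. The size of HMDP is polynomial in $m$, $p$ and $N$.

Several ingredients have precedents. Quasiconvex programming on the orthant, including the failure of KKT sufficiency seen in Example \ref{ex1}(i), goes back to Arrow and Enthoven \cite{AE}. Higher-order pseudoconvexity is due to Ginchev and Ivanov \cite{GI}, and we use a variant of their notion; see \cite{Ivanov} for second-order conditions under a constraint qualification. Mond-Weir duals without a constraint qualification were given in \cite{EWM}, using cones of directions of constancy, which are not described by explicit equations. Shrinking a subspace step by step is the facial reduction of Borwein and Wolkowicz \cite{BW}. Writing all the steps into one dual problem follows Ramana's dual for semidefinite programs \cite{Ramana,Pataki}. Here the reduction is driven by the first nonvanishing Taylor terms of functions that are quasiconvex only on a convex subset.

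Section \ref{prelim} states the assumptions and studies these Taylor terms. Section \ref{dual} proves weak and strong duality, and Section \ref{reform} derives the equivalence of BP and HMDP. Section \ref{sharp} shows that the order $N$ is optimal. Section \ref{ext} gives the variant for local solutions, and Section \ref{concl} concludes.

\section{Preliminaries}\label{prelim}

In this section and the next, $x$ is suppressed and we consider
\[
{\rm(P)}\qquad\min\ f(y)\quad\mbox{s.t.}\quad g_i(y)\le0,\ \ i=1,\dots,p.
\]
Put $Y_0:=\R^m$, $Y_i:=\{y\in Y_{i-1}:g_i(y)\le0\}$, and $Y:=Y_p$. We write $\cone C$ for the convex cone generated by $C$, and $T^\circ$ for the polar of a cone $T$. The Guignard constraint qualification holds at $z\in Y$ if the tangent cone of $Y$ at $z$ and the linearized cone $\{\xi:\nabla g_i(z)^T\xi\le0\mbox{ for all active }i\}$ have the same polar.

\subsection{Generalized convexity}

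A function $\varphi$ is quasiconvex on a convex set $C$ if its sublevel sets in $C$ are convex. For differentiable $\varphi$ this implies
\begin{equation}\label{qc}
w,z\in C,\ \ \varphi(w)\le\varphi(z)\quad\Longrightarrow\quad\nabla\varphi(z)^T(w-z)\le0.
\end{equation}
For $\varphi\in C^N$, let $\varphi^{(j)}(z;d)$ be the $j$th derivative of $t\mapsto\varphi(z+td)$ at $t=0$. We call $\varphi$ \emph{flat at $z$ along $d$} if $\varphi^{(j)}(z;d)=0$ for $j=1,\dots,N$. It is flat at $z$ on a subspace $V$ if it is flat along every $d\in V$.

\begin{defi}
The function $\varphi$ is \emph{$N$-pseudoconvex} on a convex set $C$ if it is quasiconvex on $C$ and is not flat at $z$ along $w-z$ whenever $w,z\in C$ and $\varphi(w)<\varphi(z)$. It is \emph{of type $N$} at $z$ if it is constant on the line $z+\R d$ whenever it is flat at $z$ along $d$.
\end{defi}

Thus $1$-pseudoconvexity is ordinary pseudoconvexity. A function that is quasiconvex on $C$ and of type $N$ at every point of $C$ is $N$-pseudoconvex on $C$. A polynomial of degree at most $N$ is of type $N$ everywhere. Our assumptions on P are the following.
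\begin{itemize}
\item[(A1)] For $i=1,\dots,p$, $g_i$ is quasiconvex on $Y_{i-1}$.
\item[(A2)] $f$ is $N$-pseudoconvex on $Y$.
\item[(A3)] At some solution of P, either the Guignard constraint qualification holds or all active $g_i$ are of type $N$.
\end{itemize}
Under (A1), all $Y_i$ are convex by induction. For instance, (A1) admits the constraint $1-y_1y_2\le0$ when it is listed after $y\ge0$.

\subsection{Leading forms of quasiconvex functions}

Let $V$ be a Euclidean space and $C\subseteq V$ a convex set that contains $0$ and has nonempty interior. Put $T:=\cl\cone C$, so that $\inte T\subseteq\cone C$. Let $\psi\in C^N(V)$ be quasiconvex on $C$ and not flat at $0$ on $V$, with $\psi(0)=0$. Its \emph{leading form} is $Q(\xi):=\psi^{(k)}(0;\xi)/k!$, where $k\in\{1,\dots,N\}$ is the least index for which this polynomial is nonzero. Put
\[
L:=\{\xi\in C:\psi(\xi)\le0\},\qquad Z:=\{w\in V:\nabla Q(\xi)^Tw=0\mbox{ for all }\xi\in V\}.
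\]
The form $Q$ is invariant under translations by $Z$. Hence $Q$ vanishes on $Z$, and $Z$ is a proper subspace.

We often use two elementary facts. A nonzero polynomial does not vanish on any nonempty open set. A dense convex subset of a convex set contains the interior of that set. For $T=V$, part (c) below is contained in the description of quasiconvex polynomials of odd degree in \cite[Section 4.2]{AOPT}.

\begin{lema}\label{forms}
\begin{itemize}
\item[\rm(a)] $Q$ is quasiconvex on $T$, and $Q\le0$ on $L$. If $\xi\in\cone C$ and $Q(\xi)<0$, then $t\xi\in C$ and $\psi(t\xi)<0$ for all small $t>0$.
\item[\rm(b)] If $Q\ge0$ on $T$, then every zero of $Q$ in $T$ lies in $Z$.
\item[\rm(c)] If $Q$ takes both signs on $T$, then $k$ is odd and $Q(\xi)=(a^T\xi)^k$ for some $a\ne0$.
\end{itemize}
\end{lema}

\begin{proof}
(a) If $\xi\in\cone C$, then $t\xi\in C$ for small $t>0$, and $t^{-k}\psi(t\xi)\to Q(\xi)$ as $t\downarrow0$. This gives the last assertion. The inequality $\psi(t(\lambda\xi+(1-\lambda)\eta))\le\max\{\psi(t\xi),\psi(t\eta)\}$, $0\le\lambda\le1$, passes to this limit. So $Q$ is quasiconvex on $\cone C$, and on $T$ by continuity. If $\xi\in L$, then $\psi(t\xi)\le0$ for $0\le t\le1$, whence $Q(\xi)\le0$.

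For the other parts we first prove a claim. \emph{Let $w\in T$ with $Q(w)=0$. If $Q(d+tw)\ge0$ for all $t\ge0$ and all $d$ in a nonempty open set $O\subseteq T$, then $w\in Z$.} Indeed, for $d\in O$, $t\ge0$ and $0<\varepsilon<1$, quasiconvexity gives
\[
Q\big((1-\varepsilon)d+tw\big)\le\max\{Q(d),Q(tw/\varepsilon)\}=Q(d).
\]
Letting $\varepsilon\downarrow0$, we get $0\le Q(d+tw)\le Q(d)$. A polynomial in $t$ that is bounded on a half-line is constant. Thus the polynomial $d\mapsto\nabla Q(d)^Tw$ vanishes on $O$, hence on $V$.

(b) Apply the claim with $O=\inte T$.

(c) Let $K:=\inte T$ and $E:=\{\xi\in K:Q(\xi)\le0\}$. The set $E$ is convex and invariant under positive scaling. Let $w\in K$ be a boundary point of $E$. Then $Q(w)=0$, and some $b\ne0$ satisfies $b^T\xi\le b^Tw$ on $E$. Scaling $w$ shows that $b^Tw=0$. The open set $O:=\{d\in K:b^Td>0\}$ contains $w+\varepsilon b$ for small $\varepsilon>0$. It is disjoint from $E$, and $O+tw\subseteq O$ for $t\ge0$. The claim gives $w\in Z$.

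Consequently $K\setminus Z$ contains no boundary point of $E$. It contains points with $Q<0$ and points with $Q>0$, so it is disconnected. An open convex set stays connected when a subspace of codimension at least two is removed. Hence $Z$ is a hyperplane, and $Q$ is a multiple of the $k$th power of a linear form. Since $Q$ changes sign, $k$ is odd, and the factor can be absorbed into the linear form.
\end{proof}

\begin{lema}\label{step}
Suppose also that $T$ is polyhedral. Let $\Gamma$ be the convex cone generated by $T^\circ$ and the vectors $\nabla Q(d)$, $d\in C$. If $\Gamma$ contains no line through $0$, then $\psi$ takes a negative value on $C$, the set $L$ has nonempty interior, and $\cl\cone L$ is a polyhedral cone whose polar lies in $\Gamma$.
\end{lema}

\begin{proof}
Assume first that $Q\ge0$ on $T$. Let $\Gamma_0$ be the convex cone generated by $T^\circ\cap Z^\perp$ and the vectors $\nabla Q(d)$, $d\in C$. Then $\Gamma_0\subseteq\Gamma\cap Z^\perp$. Take $w\in Z^\perp\cap\Gamma_0^\circ$. The cone $T+Z$ is polyhedral, hence closed, and its polar is $T^\circ\cap Z^\perp$. So $w=\tau+\zeta$ with $\tau\in T$ and $\zeta\in Z$.

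We have $\nabla Q(d)^T\tau=\nabla Q(d)^Tw\le0$ for all $d\in C$. By homogeneity and continuity this holds for all $d\in T$. For $d=\tau$, Euler's identity gives $Q(\tau)\le0$. Lemma \ref{forms}(b) yields $\tau\in Z$, so $w\in Z\cap Z^\perp=\{0\}$. Therefore $\Gamma_0$ is dense in $Z^\perp$ and, being convex, equals $Z^\perp\ne\{0\}$. This contradicts the assumption on $\Gamma$.

So $Q$ is negative somewhere in $\inte T$. By Lemma \ref{forms}(a), $\psi$ is negative somewhere on $C$, and by continuity $L$ has nonempty interior. Put $T':=\{\xi\in T:Q(\xi)\le0\}$. If $Q\le0$ on $T$, then $T'=T$. Otherwise Lemma \ref{forms}(c) gives $T'=\{\xi\in T:a^T\xi\le0\}$, whose polar is $T^\circ+\R_+a$ by Farkas' lemma. Here $a\in\Gamma$, because $\nabla Q(d)=k(a^Td)^{k-1}a$ is a positive multiple of $a$ for any $d\in C$ with $a^Td\ne0$.

In both cases $T'$ is polyhedral, its polar lies in $\Gamma$, and $\{\xi\in\inte T:Q(\xi)<0\}$ is dense in $T'$. By Lemma \ref{forms}(a), this dense set lies in $\cone L$, and $L\subseteq T'$. Hence $\cl\cone L=T'$.
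\end{proof}

From now on, a line in a cone means a line through $0$.

\section{Higher-order Mond-Weir duality}\label{dual}

The classical dual combines nonnegative multiples of gradients. We use instead the first nonzero Taylor coefficient of the gradient along a segment. A matrix $B$ records the subspace to which the problem has been reduced.

\begin{defi}\label{cutdef}
Let $W\subseteq\R^m$, $z\in W$, and $B\in\R^{m\times m}$. A vector $a$ is a \emph{cut} of $\varphi$ over $W$ at $(z,B)$ if there are $d\in\R^m$ and $u\in\R^N$ with
\begin{equation}\label{cut}
z+Bd\in W,\quad u\ge0,\quad a=\sum_{j=1}^Nu_jc_j,\quad (u_{j+1}+\dots+u_N)\,c_j=0\ \ (1\le j<N),
\end{equation}
where
\[
c_j:=\frac{\mathrm d^{j-1}}{\mathrm dt^{j-1}}\,B^T\nabla\varphi(z+tBd)\Big|_{t=0}.
\]
For $z\in Y$, let $\K(z,B)$ be the set of all sums $\sum_{i=0}^p\sum_{l=1}^ma_{il}$, where $a_{0l}$ is a cut of $f$ over $Y$ at $(z,B)$ and, for $i\ge1$, $a_{il}$ is a cut of $g_i$ over $Y_{i-1}$ at $(z,B)$ with $g_i(z)a_{il}=0$.
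\end{defi}

By \eqref{cut}, a cut is either zero or a positive multiple of the first nonzero $c_j$. Taking $d=0$ shows that $0$ and $B^T\nabla\varphi(z)$ are always cuts. By Carath\'eodory's theorem, $\K(z,B)$ is the convex cone generated by the cuts of $f$ and of the active $g_i$. The dual problem of order $N$ is
\begin{align}
{\rm(HMD)}\quad\max\ \ &f(z)\nonumber\\
\mbox{s.t.}\ \ &z,\ z+s,\ z+s_1,\dots,z+s_m\in Y,\qquad s_0=s_1+\dots+s_m,\label{d1}\\
&e_r\in\K(z,B_r),\quad -e_r\in\K(z,B_r)\qquad(0\le r<m),\label{d2}\\
&B_0=I,\quad B_{r+1}=(1-e_r^Ts)(B_r-e_re_r^T)\qquad(0\le r<m),\label{d3}\\
&B_m=(s_1,\dots,s_m)R,\quad f^{(j)}(z;s_l)=0\qquad(1\le j\le N,\ 0\le l\le m).\label{d4}
\end{align}
Its variables are $z,s,s_l,e_r\in\R^m$ and $B_r,R\in\R^{m\times m}$, together with one triple $(a,d,u)$ for each cut occurring in \eqref{d2}. We collect all variables other than $z$ in $\omega$ and denote the feasible region by $M_N$. Membership in $Y_i$ is a list of inequalities. Hence $M_N$ is defined by finitely many $C^1$ equations and nonstrict inequalities.

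\begin{lema}\label{valid}
Let $\varphi\in C^N$ be quasiconvex on a convex set $W\ni z$, and let $a$ be a cut of $\varphi$ over $W$ at $(z,B)$. Then $a^T\xi\le0$ whenever $z+B\xi\in W$ and $\varphi(z+B\xi)\le\varphi(z)$.
\end{lema}

\begin{proof}
The function $\psi(\xi):=\varphi(z+B\xi)-\varphi(z)$ is quasiconvex on $C:=\{\xi:z+B\xi\in W\}$, and $0,d\in C$. Put $V:=\spn C$ and $L:=\{\xi\in C:\psi(\xi)\le0\}$. We may assume $a\ne0$. Let $c_j$ be the first nonzero coefficient, so that
\[
\nabla\psi(td)=\frac{t^{j-1}}{(j-1)!}\,c_j+o(t^{j-1}).
\]
We have to show that $c_j^T\xi\le0$ on $L$. If $\xi\in C$, $0<t\le1$ and $\psi(\xi)\le\psi(td)$, then $\nabla\psi(td)^T(\xi-td)\le0$ by \eqref{qc}. Dividing by $t^{j-1}$ and letting $t\downarrow0$ gives
\begin{equation}\label{star}
\xi\in C,\ \ \psi(\xi)\le\psi(td)\mbox{ for all small }t>0\quad\Longrightarrow\quad c_j^T\xi\le0.
\end{equation}
If $\psi\ge0$ on $C$, this covers every $\xi\in L$. If $c_j\perp V$, there is nothing to prove.

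In the remaining case, $\psi$ is negative somewhere on $C$, so $L$ has nonempty interior in $V$. Moreover, $\psi$ is not flat at $0$ on $V$. Otherwise all derivatives of $\psi|_V$ of orders $1,\dots,N$ would vanish at $0$, and $d\in V$ would give $c_j\perp V$. By Lemma \ref{forms}(a), the leading form of $\psi|_V$ is nonpositive on $L$, hence negative on a dense subset of $L$. For $\xi$ in this subset, $\psi(\tau\xi)<0$ for some $\tau\in(0,1]$. Since $\psi(td)\to0$, \eqref{star} applies to $\tau\xi$ and gives $c_j^T\xi\le0$. By density, this inequality holds on all of $L$.
\end{proof}

\begin{thm}[weak duality]\label{weak}
Suppose that {\rm(A1)} and {\rm(A2)} hold. If $(z,\omega)\in M_N$, then $f(z)\le f(y)$ for all $y\in Y$.
\end{thm}

\begin{proof}
Assume that $f(z+w)<f(z)$ for some $w\in Y-z$. Put
\[
V_*:=\spn(Y-z),\qquad L:=\{\xi\in Y-z:f(z+\xi)\le f(z)\}.
\]
For $\xi\in Y-z$ and small $\varepsilon>0$, both $w$ and $w+\varepsilon(\xi-w)$ lie in $L$. Hence $L$ spans $V_*$.

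We show by induction that $B_r\xi=\xi$ for all $\xi\in V_*$. This is clear for $r=0$. Suppose it holds for some $r<m$, and let $\xi\in L$. Then $z+B_r\xi=z+\xi\in Y$, and neither $f$ nor any $g_i$ active at $z$ is larger at this point than at $z$. By Lemma \ref{valid}, $a^T\xi\le0$ for all $a\in\K(z,B_r)$. So \eqref{d2} gives $e_r\perp L$, that is, $e_r\perp V_*$. In particular $e_r^Ts=0$, and \eqref{d3} yields $B_{r+1}\xi=\xi$ on $V_*$.

Thus $V_*$ lies in the range of $B_m$. By \eqref{d1} and \eqref{d4}, the vectors $s_1,\dots,s_m$ lie in $Y-z$ and span $V_*$. Their sum $s_0$ is therefore an interior point, relative to $V_*$, of $G:=\cone\{s_1,\dots,s_m\}$.

By (A2), $f$ is not flat at $z$ along $w$. So $f(z+\cdot)-f(z)$ has a leading form $Q$ on $V_*$, which is quasiconvex on $G$ by Lemma \ref{forms}(a) with $C=Y-z$. From \eqref{d4} we have $Q(s_l)=0$ for $l=0,\dots,m$. Since $Q$ vanishes on the rays generating $G$, it follows that $Q\le0$ on $G$. The set $\{\xi\in G:Q(\xi)<0\}$ is then convex and dense in $G$, so it contains $s_0$. This contradicts $Q(s_0)=0$.
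\end{proof}

The next lemma shows that, at a suitable solution, the reduction never stops too early.

\begin{lema}\label{progress}
Suppose that {\rm(A1)--(A3)} hold, and let $z$ be a solution as in {\rm(A3)}. Let $B$ be the orthogonal projection onto a subspace $V$ containing $V_*:=\spn(Y-z)$. Then $\K(z,B)\subseteq V$. If $\K(z,B)$ contains no line, then $V=V_*$ and $f$ is flat at $z$ on $V_*$.
\end{lema}

\begin{proof}
Write $\K:=\K(z,B)$. All cuts lie in the range of $B^T=B$, so $\K\subseteq V$. Assume that $\K$ contains no line. Below, interiors, polars and gradients of leading forms are taken in $V$. Put $C_i:=V\cap(Y_i-z)$ and $T_i:=\cl\cone C_i$.

Suppose that $\varphi(z+\cdot)-\varphi(z)$ has a leading form $Q$ of degree $k$ on $V$. For $d\in V$,
\[
B^T\nabla\varphi(z+tBd)=t^{k-1}\nabla Q(d)+o(t^{k-1}).
\]
So $c_j=0$ for $j<k$ and $c_k=(k-1)!\,\nabla Q(d)$. It follows that
\begin{equation}\label{inK}
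\nabla Q(d)\in\K\quad\mbox{if $\varphi=g_i$ is active and $d\in C_{i-1}$, or if $\varphi=f$ and $d\in C_p$.}
\end{equation}
We prove the following statement for $i=p$:
\[
({\rm H}_i)\qquad C_i\mbox{ has nonempty interior},\quad T_i\mbox{ is polyhedral},\quad T_i^\circ\subseteq\K.
\]

\emph{Case 1: all active $g_i$ are of type $N$ at $z$.} We use induction. Since $C_0=V$, $({\rm H}_0)$ holds. Assume $({\rm H}_{i-1})$. If $g_i(z)<0$, then $C_i$ and $C_{i-1}$ agree near $0$, which gives $({\rm H}_i)$. If $g_i$ is active and flat at $z$ on $V$, then it vanishes on $z+V$, so $C_i=C_{i-1}$. Otherwise apply Lemma \ref{step} to $\psi=g_i(z+\cdot)$ and $C=C_{i-1}$. Then $L=C_i$, and $\Gamma\subseteq\K$ by $({\rm H}_{i-1})$ and \eqref{inK}. So $\Gamma$ contains no line, and the lemma gives $({\rm H}_i)$.

\emph{Case 2: the Guignard constraint qualification holds at $z$.} Since $Y$ is convex and $C_p=Y-z$, the tangent cone of $Y$ at $z$ is the closed convex cone $T_p\subseteq V$. By the bipolar theorem it equals the linearized cone. Hence
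\[
T_p=\{\xi\in V:(B\nabla g_i(z))^T\xi\le0\mbox{ for all active }i\}.
\]
By Farkas' lemma, $T_p^\circ$ is generated by the cuts $B\nabla g_i(z)$ of the active constraints, so it lies in $\K$. If $C_p$ had empty interior, $T_p^\circ$ would contain a line. This proves $({\rm H}_p)$.

In both cases $Y-z$ has nonempty interior in $V$, so $V=V_*$. If $f$ were not flat at $z$ on $V$, we could apply Lemma \ref{step} to $\psi=f(z+\cdot)-f(z)$ and $C=C_p$, again with $\Gamma\subseteq\K$. It would give a point of $Y$ with a smaller objective value than the solution $z$, which is impossible.
\end{proof}

\begin{thm}[strong duality]\label{strong}
Suppose that {\rm(A1)--(A3)} hold, and let $z$ be a solution as in {\rm(A3)}. Then $(z,\omega)\in M_N$ for some $\omega$. In particular, {\rm HMD} is solvable and has the same optimal value as {\rm P}.
\end{thm}

\begin{proof}
Let $V_*:=\spn(Y-z)$. Start from $V_0=\R^m$ and $B_0=I$. Suppose that $B_r$ is the orthogonal projection onto a subspace $V_r\supseteq V_*$ of dimension $m-r$. If $\K(z,B_r)$ contains a line orthogonal to $V_*$, let $e_r\in V_r$ be a unit vector on it. Then $B_{r+1}:=B_r-e_re_r^T$ is the orthogonal projection onto $V_{r+1}:=V_r\cap e_r^\perp\supseteq V_*$. This step satisfies \eqref{d2} and \eqref{d3} for every $s\in Y-z$, since $e_r^Ts=0$. The process stops at some $r\le m-\dim V_*$, in one of two ways.

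(i) $\K(z,B_r)$ contains a line that is not orthogonal to $V_*$. Then $V_*\ne\{0\}$, so $r<m$. Choose $s\in Y-z$ and $e_r$ on this line with $e_r^Ts=1$. Then \eqref{d3} gives $B_{r+1}=0$. Set all later $e_{r'}$ and $B_{r'}$, all $s_l$, and $R$ equal to zero.

(ii) $\K(z,B_r)$ contains no line. By Lemma \ref{progress}, $V_r=V_*$ and $f$ is flat at $z$ on $V_*$. Put $s=0$ and $e_{r'}=0$ for $r\le r'<m$, so that $B_m=B_r$. Choose $s_1,\dots,s_m\in Y-z$ spanning $V_*$, and let $s_0$ be their sum. The columns of $B_m$ lie in $V_*$, so $B_m=(s_1,\dots,s_m)R$ for some $R$.

Either way \eqref{d1}--\eqref{d4} hold. The last assertion follows from Theorem \ref{weak}.
\end{proof}

\section{New reformulation based on higher-order Mond-Weir duality}\label{reform}

Let $M_N(x)$ be the feasible region of HMD for ${\rm P}_x$, with all derivatives taken in the lower-level variable. This completes the definition of HMDP.

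\begin{thm}\label{main}
Suppose that ${\rm P}_x$ satisfies {\rm(A1)--(A3)} for every $x\in X$. Then:
\begin{itemize}
\item[\rm(a)] $(x,y)$ is feasible to {\rm BP} if and only if $(x,y,z,\omega)$ is feasible to {\rm HMDP} for some $(z,\omega)$.
\item[\rm(b)] If $(\bar x,\bar y)$ is a global (local) solution of {\rm BP}, then every feasible point $(\bar x,\bar y,z,\omega)$ of {\rm HMDP} is a global (local) solution of {\rm HMDP}, and such points exist. Conversely, if $(\bar x,\bar y,z,\omega)$ is a global solution of {\rm HMDP}, then $(\bar x,\bar y)$ is a global solution of {\rm BP}.
\item[\rm(c)] {\rm HMDP} has $O\big((p+1)m^2(m+N)\big)$ variables besides $(x,y)$, and $O\big((p+1)m^2(p+mN)\big)$ constraints besides $(x,y)\in\Omega$.
\end{itemize}
\end{thm}

\begin{proof}
(a) Let $(x,y)$ be feasible to BP. Theorem \ref{strong} gives $(z,\omega)\in M_N(x)$ with $z\in S(x)$. Then $f(x,y)=f(x,z)$, so $(x,y,z,\omega)$ is feasible to HMDP. Conversely, let $(x,y,z,\omega)$ be feasible to HMDP. Then $x\in X$ and $y\in Y(x)$. By Theorem \ref{weak}, $f(x,y)\le f(x,z)\le f(x,y')$ for all $y'\in Y(x)$. Hence $y\in S(x)$.

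(b) Both problems minimize $F(x,y)$. By (a), the continuous map $(x,y,z,\omega)\mapsto(x,y)$ sends the feasible region of HMDP onto that of BP. All the assertions follow from this.

(c) Condition \eqref{d2} involves $2(p+1)m^2$ cuts. Each has $2m+N$ variables and $O(p+mN)$ constraints. The rest of HMDP has $O(m^3)$ variables and $O(m^3+mp+mN)$ constraints.
\end{proof}

For polynomial and analytic data, only quasiconvexity remains to be assumed.

\begin{cor}\label{cor}
Suppose that, for every $x\in X$, ${\rm P}_x$ satisfies {\rm(A1)} and $f(x,\cdot)$ is quasiconvex on $Y(x)$. Then the conclusions of Theorem \ref{main} hold in each of the following cases:
\begin{itemize}
\item[\rm(a)] $f(x,\cdot)$ and all $g_i(x,\cdot)$ are polynomials of degree at most $N$ for every $x\in X$;
\item[\rm(b)] $f$ and $g$ are real analytic on $\R^{n+m}$, the set $\{(x,y):x\in X,\ y\in Y(x)\}$ is bounded, and $N$ is sufficiently large.
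\end{itemize}
\end{cor}

\begin{proof}
It suffices to show that $f(x,\cdot)$ and all $g_i(x,\cdot)$ are of type $N$ at every $z\in Y(x)$, $x\in X$, since (A2) and (A3) then hold. In case (a) this is immediate.

In case (b) we use Frisch's theorem \cite{Frisch}: the ring of germs of real analytic functions along a compact cube is Noetherian. Take a cube containing all $(x,z,d)$ with $x\in X$, $z\in Y(x)$ and $\|d\|\le1$. Let $\varphi$ be one of $f,g_1,\dots,g_p$. The ideal generated by the functions $(x,z,d)\mapsto\varphi(x,\cdot)^{(j)}(z;d)$, $j\ge1$, is generated by those with $j\le N$ once $N$ is large. If these vanish at a point of the cube, then all of them vanish there, and the analytic function $t\mapsto\varphi(x,z+td)$ is constant. One $N$ serves for all $p+1$ functions.
\end{proof}

\begin{rem}\label{compare}
If the generalized convexity in \cite[Theorem 3.1]{LLZ} holds on $\R^m$, the hypotheses of that theorem imply (A1)--(A3) with $N=1$. If it holds only over the primal and dual feasible points, Theorem \ref{main} remains true with $N=1$, provided that $Y(x)$ is convex. Indeed, a cut of an active $g_i$ is then a nonnegative multiple of $B^T\nabla g_i(z)$. The inequality $\nabla g_i(z)^T\xi\le0$ on $Y-z$, which is all that Theorem \ref{weak} needs from $g_i$, follows from the convexity of $Y$. Case 2 of Lemma \ref{progress} also uses (A1) only through the convexity of $Y$.
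\end{rem}

\begin{ex}
Corollary \ref{cor}(a) applies to both programs of Example \ref{ex1}.

(i) Take $N=2$. At the solution $z=(x/2,x/2)$, the gradients of $f$ and of the budget constraint show that $\pm(1,1)\in\K(z,I)$. The choice $s=-z$, $e_0=-(1,1)/x$ gives $B_1=0$, so $z$ is dual feasible.

Now consider the false solution $z=0$. The cuts of $f$ at $(0,I)$ are the nonnegative multiples of $-(d_2,d_1)$ with $d\in Y(x)$. So $\K(0,I)$ is the nonpositive quadrant, which forces $e_0=e_1=0$ and $B_2=I$. Then $s_1,s_2\ge0$ must be linearly independent, so both entries of $s_0$ are positive. Hence $f^{(2)}(0;s_0)<0$, and \eqref{d4} excludes $z=0$.

(ii) Take $N=3$, $z=x$ and $B=1$. For the constraint, $c_1=c_2=0$ and $c_3=-6d^2$, while the objective has gradient $1$. So $\K(z,1)=\R$, and $e_0=s=1$ gives a dual feasible point.
\end{ex}

\section{The order of HMDP cannot be lowered}\label{sharp}

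One might hope to obtain Theorem \ref{main} from a more ingenious first-order model. This section rules that out.

\begin{defi}
A \emph{reformulation rule} replaces the constraint $y\in S(x)$ by a condition on $(x,y)$ and auxiliary variables $\omega$. It has \emph{order $q$} if the following holds. Whenever $(x,y,\omega)$ satisfies the condition for data $(f,g)$, there is a finite set $A\subset\R^m$ such that $(x,y,\omega)$ satisfies it for all data whose derivatives of orders $0,\dots,q$ agree with those of $(f,g)$ on $\{x\}\times A$.
\end{defi}

MPCC, WDP, MDP and eMDP have order $1$, and HMDP has order $N$. The definition restricts neither the size nor the smoothness of the model.

\begin{thm}\label{lower}
No rule of order $N-1$ gives a problem globally equivalent to {\rm BP} for all data satisfying the hypotheses of Theorem \ref{main}. This is so even for $m=1$, $Y(x)=[0,1]$ described by linear constraints, and polynomial $f$ of unrestricted degree.
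\end{thm}

\begin{proof}
Suppose that such a rule exists. Take $\Omega=\{0\}\times\R$, $F(x,y)=y$ and $g(x,y)=(-y,y-1)$. Then (A1) and (A3) hold for every objective. The objective $f_0(y)=y^{N+1}$ satisfies (A2) and has the minimizer $0$. So some point $(0,0,\omega)$ is feasible to the reformulation. Let $A$ be the corresponding finite set, and put
\[
\chi(y):=\prod_{\alpha\in A\setminus\{0\}}(1-y/\alpha)^N,\qquad f_1(y):=y^{N+1}-\varepsilon y^N\chi(y).
\]
The derivatives of $f_0$ and $f_1$ of orders below $N$ agree on $A$. Hence $(0,0,\omega)$ remains feasible when $f_0$ is replaced by $f_1$.

We have $f_1'(y)=y^{N-1}\rho(y)$, where $\rho(y):=(N+1)y-\varepsilon\big(N\chi(y)+y\chi'(y)\big)$. For small $\varepsilon>0$, $\rho'>0$ on $[0,1]$ and $\rho(0)<0<\rho(1)$. So $f_1$ strictly decreases on $[0,y^*]$ and strictly increases on $[y^*,1]$, where $y^*\in(0,1)$ is the zero of $\rho$. The only possible critical point in $[0,1]$ other than $y^*$ is $0$, where the $N$th derivative is $-\varepsilon N!\ne0$. Thus $f_1$ satisfies (A2). For $f_1$, the optimal value of BP is $y^*>0$, but the reformulation has a feasible point of value $0$. This is a contradiction.
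\end{proof}

\begin{rem}
For general smooth data, (A2) and (A3) are both needed. The above proof with $N+1$ in place of $N$ shows that no rule of order $N$ works if (A2) is weakened to quasiconvexity.

For (A3), take $F=-y$, $f=y$, and $g(y)=e^{-1/y^2}$ with $g(0)=0$. The lower-level solution is $0$. Given a finite set $A$, choose a small $\delta>0$ and a smooth even function $\kappa\ge0$ that is nondecreasing on $[0,\infty)$, vanishes exactly on $[-\delta,\delta]$, and equals $1$ near $A\setminus\{0\}$. Both $g$ and $\kappa g$ are quasiconvex, and all their derivatives agree on $A$. For $\kappa g$, however, the lower-level solution is $-\delta$. As in the proof, no rule of any order works under (A1) and (A2) alone.
\end{rem}

\section{Extension to locally optimal solutions}\label{ext}

Already for MPCC, a local solution of the reformulation need not give a local solution of BP. The usual remedy is to require local optimality for all multipliers \cite{DD}. For MDP, a result of this kind is proved in \cite[Theorem 3.4]{LLZ} under the lower-level MFCQ, which keeps the multipliers bounded. The multipliers in \eqref{cut} may blow up near a point where a gradient vanishes, so we need a different model. Throughout this section we assume the following.
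\begin{itemize}
\item[(B)] For every $x\in X$, the functions $f(x,\cdot)$ and $g_i(x,\cdot)$ are $N$-pseudoconvex on $\R^m$, and $g(x,\hat y)<0$ for some $\hat y$.
\end{itemize}
The first part holds for all polynomials of degree at most $N$ that are quasiconvex on $\R^m$. The second part excludes equality constraints. Example \ref{ex1}(ii) satisfies (B) with $N=3$, although the MFCQ fails at all its lower-level solutions.

We replace the gradients in eMDP by unit normals to sublevel sets. Such normals are a standard tool in quasiconvex programming \cite{AY}. The point here is to describe them by explicit equations. Let $\mathcal N(\varphi,z)$ be the set of all $a\in\R^m$ with the following property. For each of the $2m+1$ directions $d$ given by $a$, the columns of $I-aa^T$, and the negatives of these columns, there are $\mu\in\R$ and real polynomials $\sigma_1,\sigma_2$ of degree at most $N+1$ such that
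\begin{equation}\label{sos}
\sum_{j=1}^N\frac{\varphi^{(j)}(z;d)}{j!}\,t^{2j}+\mu t^{2N+2}=\sigma_1(t)^2+\sigma_2(t)^2 .
\end{equation}
Comparing coefficients turns \eqref{sos} into $2N+3$ equations. The new model is
\begin{align*}
{\rm(sMDP)}\qquad\min\ \ &F(x,y)\\
\mbox{s.t.}\ \ &(x,y)\in\Omega,\ \ g(x,y)\le0,\ \ f(x,y)\le f(x,z),\\
&a_0+\textstyle\sum_{i=1}^pu_ia_i=0,\ \ a_0\in\mathcal N(f(x,\cdot),z),\\
&u_i\ge0,\ \ u_ig_i(x,z)\ge0,\ \ a_i\in\mathcal N(g_i(x,\cdot),z)\qquad(1\le i\le p).
\end{align*}
Now $\omega$ collects $u$, the $a_i$, and the numbers $\mu$ and coefficients of $\sigma_1,\sigma_2$ in all instances of \eqref{sos}. It has $O((p+1)mN)$ entries.

\begin{lema}\label{normal}
Let $\varphi\in C^{N+1}$ be $N$-pseudoconvex on $\R^m$, and let $z\in\R^m$.
\begin{itemize}
\item[\rm(a)] If $z$ does not minimize $\varphi$, there is a unit vector $\nu$ with $\mathcal N(\varphi,z)\subseteq\{\nu\}$ and the following properties. If $\varphi(w)\le\varphi(z)$, then $\nu^T(w-z)\le0$, with strict inequality when $\varphi(w)<\varphi(z)$. If $\nu^Td<0$, then $\varphi(z+td)<\varphi(z)$ for all small $t>0$.
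\item[\rm(b)] Put $\nu:=0$ if $z$ minimizes $\varphi$. In either case $\nu\in\mathcal N(\varphi,z)$. Suppose that $|\varphi^{(j)}(w;d)|\le\beta$ for $1\le j\le N+1$, $\|w-z\|\le1$ and $\|d\|\le1$. Then, for $a=\nu$, the numbers $\mu$ and the coefficients of $\sigma_1,\sigma_2$ can be bounded in terms of $\beta$ and $N$ alone.
\end{itemize}
\end{lema}

\begin{proof}
(a) By $N$-pseudoconvexity, $\psi:=\varphi(z+\cdot)-\varphi(z)$ has a leading form $Q$ of degree $k\le N$ on $\R^m$. Apply Lemma \ref{forms} with $C=\R^m$. Since $L$ has nonempty interior, $Q(\xi)<0$ for some $\xi$. As $0=Q(0)\le\max\{Q(\xi),Q(-\xi)\}$, the degree $k$ is odd. So $Q$ takes both signs and is a positive multiple of $(\nu^T\xi)^k$ for a unit vector $\nu$. The stated properties follow from Lemma \ref{forms}(a) and the openness of $\{w:\varphi(w)<\varphi(z)\}$.

Let $a\in\mathcal N(\varphi,z)$. If $\nu^Td<0$, the lowest term on the left of \eqref{sos} is $Q(d)t^{2k}$ with $Q(d)<0$, so \eqref{sos} cannot hold. Thus $\nu^Td\ge0$ for all $2m+1$ directions. This means $a^T\nu\ge0$ and $\nu=(a^T\nu)a$. Multiplying by $\nu$ gives $a^T\nu=1$, so $a=\nu$.

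(b) For $a=\nu$, each of the directions satisfies $\|d\|\le1$ and $\nu^Td\ge0$. Hence $\varphi(z+\tau d)\ge\varphi(z)$ for all $\tau\ge0$, by (a) or by minimality. Put $\pi(\tau):=\sum_{j=1}^N\varphi^{(j)}(z;d)\tau^j/j!$. Taylor's formula gives $\pi(\tau)\ge-\beta\tau^{N+1}$ on $[0,1]$, and $|\pi(\tau)|\le2\beta\tau^{N+1}$ for $\tau\ge1$. With $\mu=2\beta$, the left side of \eqref{sos} is therefore nonnegative on $\R$.

A nonnegative univariate polynomial of degree at most $2N+2$ is a sum of two squares of polynomials of degree at most $N+1$. So $\sigma_1,\sigma_2$ exist. They satisfy $\sigma_1^2+\sigma_2^2\le4\beta$ on $[-1,1]$, which bounds their coefficients.
\end{proof}

\begin{thm}\label{local}
Under {\rm(B)}, parts {\rm(a)} and {\rm(b)} of Theorem \ref{main} hold with {\rm sMDP} in place of {\rm HMDP}. Moreover, a feasible point $(\bar x,\bar y)$ of {\rm BP} is a local solution if and only if every feasible point of {\rm sMDP} of the form $(\bar x,\bar y,\bar y,\omega)$ is a local solution of {\rm sMDP}.
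\end{thm}

\begin{proof}
Let $(x,y,z,\omega)$ be feasible to sMDP, and assume that $f(x,w)<f(x,z)$ for some $w\in Y(x)$. By Lemma \ref{normal}(a), $a_0^T(w-z)<0$. If $u_i>0$, then $g_i(x,z)\ge0>g_i(x,\hat y)$. So $z$ does not minimize $g_i(x,\cdot)$, and $g_i(x,w)\le g_i(x,z)$ gives $a_i^T(w-z)\le0$. This contradicts $a_0+\sum_iu_ia_i=0$. Hence $y\in S(x)$.

Conversely, let $(x,y)$ be feasible to BP. Take $z=y$, and choose $a_0,\dots,a_p$ and the variables in \eqref{sos} by Lemma \ref{normal}(b). Choose $\hat y$ and $\delta>0$ such that the closed ball of radius $\delta$ about $\hat y$ lies in $Y(x)$. For active $i$, $a_i$ is a unit vector by (B). Lemma \ref{normal}(a) with $w=\hat y+\delta a_i$ gives $a_i^T(\hat y-y)\le-\delta$.

If $a_0=0$, take $u=0$. Otherwise no $d$ satisfies $a_0^Td<0$ and $a_i^Td<0$ for all active $i$, because $y+td$ would be feasible and better than $y$ for small $t>0$. By Gordan's theorem, $\sum_{i=0}^pu_ia_i=0$ for some $u_i\ge0$, not all zero, with $u_i=0$ for inactive $i$. Multiplying by $\hat y-y$ gives $\delta\sum_{i=1}^pu_i\le u_0\|\hat y-y\|$. So $u_0>0$, and we may take $u_0=1$. In both cases we obtain a feasible point $(x,y,y,\omega)$ of sMDP with
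\begin{equation}\label{bound}
u_1+\dots+u_p\le\|\hat y-y\|/\delta .
\end{equation}
This proves part (a) of Theorem \ref{main} for sMDP. Part (b), and the ``only if'' statement, follow from it as before.

Finally, suppose that $(\bar x,\bar y)$ is feasible to BP but not locally optimal. Take feasible points $(x^k,y^k)\to(\bar x,\bar y)$ with $F(x^k,y^k)<F(\bar x,\bar y)$, and construct $\omega^k$ as above. By (B) at $\bar x$ and continuity, the same $\hat y$, $\delta$ and $\beta$ can be used for all large $k$. Then $\{\omega^k\}$ is bounded by \eqref{bound} and Lemma \ref{normal}(b). Let $\bar\omega$ be an accumulation point. We have $(\bar x,\bar y)\in\Omega$, and all other constraints of sMDP define a closed set. So $(\bar x,\bar y,\bar y,\bar\omega)$ is feasible to sMDP. It is a limit of feasible points with smaller objective values, so it is not a local solution.
\end{proof}

\section{Conclusions}\label{concl}

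We have extended the equivalence theorem of \cite{LLZ} by passing to a Mond-Weir dual of order $N$. For polynomial lower-level data, and for analytic data on a bounded region, quasiconvexity alone gives an exact smooth reformulation of size polynomial in $m$, $p$ and $N$. Derivatives of order $N$ are unavoidable under the hypotheses of the main theorem. Under assumption (B), the smaller model sMDP also characterizes the local solutions of BP.

The wider scope has a cost. HMDP is much larger than MDP and contains equations of complementarity type. We claim no constraint qualification for HMDP or sMDP themselves, and we have not tested them numerically. Relaxation schemes for these models remain to be developed. We also do not know whether Theorem \ref{local} has an analogue when the objective is quasiconvex only on $Y(x)$.

\end{document}
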